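# Limits of the entropy formula for tailored directed graph ensembles: a sharp tail threshold and collapse onto hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the entropy formula of Roberts, Coolen and Schlitt for directed graphs with a prescribed joint degree distribution extends to heavy tails. Degree pairs are drawn independently and conditioned on being realisable by a simple directed graph. We assume equal mean degrees $\bar k>0$ and a finite moment of some order $\alpha>1$. The formula, with leading term $\bar k\log N$ per node, is proved when $|k^{\rm in}-k^{\rm out}|$ has tail $O(x^{-2}\log x)$. If this bound is relaxed by any divergent factor, the entropy per node can be $o(\log N)$ on a set of sizes of upper density one. The number of arcs then doubles, and almost all arcs touch a polylogarithmic number of hubs. For marginals proportional to $k^{-\gamma}$ with $\gamma>2$, the formula holds for every joint distribution if and only if $\gamma\ge3$. For $\alpha<4/3$ the entropy per node can reach $N^{4/\alpha-3+o(1)}$ along a subsequence, and this exponent is optimal.

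## 1. Introduction

Tailored random graph ensembles serve as null models for observed networks, and their Shannon entropies measure how restrictive the imposed features are. Explicit entropy formulae were derived for nondirected graphs in [2], and for directed graphs by Roberts, Coolen and Schlitt [1]. The derivation in [1] uses the law of large numbers and steepest descent, and states no condition on the tails of the degree distribution. Since the intended applications involve hubs, it is natural to ask for the weakest tail bound under which the result is true.

Rigorous enumeration has reached well into the heavy-tailed regime. There are asymptotic formulae for given degrees [3–6], general bounds for binary matrices with given margins [7, 8], and an entropy theory for sparse graphs with given local statistics [9]. These results fix the degree sequence or the number of links. In the ensemble of [1] both are random, and the total in-degree must equal the total out-degree. For nondirected graphs the corresponding restriction is mild: an independent sample with finite mean, from a distribution that takes both parities, is graphical with probability tending to $1/2$ [10]. For directed graphs the probability usually tends to zero. Chen and Olvera-Cravioto [11] remarked that conditioning on equal sums may behave badly, and avoided it by adjusting the sampled degrees. Here we show that it can change the entropy in leading order, and we find the exact tail bound at which this becomes possible.

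The closest precedents for our mechanism are in random trees and allocations. A conditioned sum can supply, through one large term, a part of its mean that typical samples miss [12]. Irregular weights, built up scale by scale, can cause such condensation along a subsequence of sizes [13, section 19]. We use both ideas. In those models the conditioning fixes the total mass. Here it fixes only a difference of two sums, so a shortfall of order $N^{1/2+o(1)}$ can be made to create order $N$ extra arcs.

Section 2 proves the formula under a tail bound $O(x^{-2}\log x)$ on the difference of the two degrees, and under two alternative conditions. Section 3 shows that this bound cannot be relaxed, and constructs counterexamples with exact power law marginals for every exponent $2<\gamma<3$. Section 4 determines by how much the entropy can exceed the formula. Section 5 compares the regimes and treats the consequences for degree correlations.

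Our notation follows [1]. Graphs $\mathbf c$ have $N$ labelled nodes and $m$ arcs, with no loops and at most one arc per ordered pair. For $\vec k=(k^{\rm in},k^{\rm out})$ we put $|\vec k|=k^{\rm in}+k^{\rm out}$ and $X=k^{\rm in}-k^{\rm out}$. Brackets $\langle\cdot\rangle$ denote averages over the degree distribution under discussion, and $\mathbb P,\mathbb E$ refer to independent draws from it. The letters $c,C$ denote positive constants. We assume throughout that
$$\langle k^{\rm in}\rangle=\langle k^{\rm out}\rangle=\bar k>0,\qquad \langle|\vec k|^\alpha\rangle<\infty\quad\text{for some }\alpha\in(1,2).\tag{1.1}$$

## 2. Degree distributions for which the entropy formula holds

### 2.1. Definition of the problem

Let $Z$ be the number of graphs with degrees $\vec k_1,\dots,\vec k_N$, and let $\Sigma_N=\sum_iX_i$. We write $\mathcal B=\{\Sigma_N=0\}$ for the event that the sequence is balanced, and $\mathcal G=\{Z>0\}\subseteq\mathcal B$ for the event that it is graphical. We consider only sizes with $\mathbb P(\mathcal B)>0$. Appendix B shows that for all large such sizes
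$$\mathbb P(\mathcal G)\ge e^{-C_0K},\qquad K=N^{2/\alpha-1}.\tag{2.1}$$

The ensemble of [1] gives a graph the weight $Z^{-1}\prod_ip(\vec k_i)$, evaluated at its own degrees. These weights sum to $\mathbb P(\mathcal G)$, so the normalised ensemble and its entropy per node are
$$p(\mathbf c)=\frac{\prod_ip(\vec k_i(\mathbf c))}{\mathbb P(\mathcal G)\,Z},\qquad S_N=-\frac1N\sum_{\mathbf c}p(\mathbf c)\log p(\mathbf c).\tag{2.2}$$
The normalisation is left implicit in [1]. By (2.1) it changes $N^{-1}\log p(\mathbf c)$ by only $o(1)$.

The entropy formula of [1] states that $S_N=F_N+o(1)$, where
$$\begin{aligned}F_N&=\bar k\big[\log(N/\bar k)+1\big]-\sum_{\vec k}p(\vec k)\log\frac{p(\vec k)}{\pi_{\bar k}(k^{\rm in})\pi_{\bar k}(k^{\rm out})}\\&=\bar k\log(N\bar k)-\bar k-\langle\log(k^{\rm in}!\,k^{\rm out}!)\rangle+\mathcal H(p).\end{aligned}\tag{2.3}$$
Here $\pi_{\bar k}$ is the Poisson distribution and $\mathcal H$ is the Shannon entropy. Under (1.1) every term is finite.

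### 2.2. Entropy evaluation

Put $\eta=(1-1/\alpha)/4$, so that $K=N^{1-8\eta}$, and put $\delta=\eta(\alpha-1)$. Call a node small if $|\vec k_i|\le N^\eta$, and let $R$ be the sum of $|\vec k_i|$ over all other nodes. We show that the formula holds along any sequence of sizes on which
$$\mathbb E[R\mid\mathcal B]=o(N/\log N).\tag{2.4}$$

If $|f|\le N^{2\eta}$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\frac1N\sum_if(\vec k_i)-\langle f\rangle\Big|>N^{-\eta}\Big)\le2\exp\big(-\tfrac12N^{1-6\eta}\big).\tag{2.5}$$
By (2.1), this probability remains smaller than every power of $N$ after conditioning on $\mathcal B$ or $\mathcal G$. Moreover $\langle|\vec k|\,1_{|\vec k|>N^\eta}\rangle=O(N^{-\delta})$. Apart from such exceptional events, the small nodes therefore have total in-degree and total out-degree $N\bar k+O(N^{1-\delta})$. At least $cN$ of them have positive in-degree, and at least $cN$ have positive out-degree.

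Assume (2.4). By Markov's inequality there is a sequence $\xi_N\to0$ with $\mathbb P(R>\xi_NN\mid\mathcal B)=o(1/\log N)$. Outside an event of conditional probability $o(1/\log N)$, the bounds of Appendix A.2 then give
$$\log Z=\Phi-o(N),\qquad \Phi=\log m!-\sum_i\log(k_i^{\rm in}!\,k_i^{\rm out}!).\tag{2.6}$$
In particular $\mathbb P(\mathcal G\mid\mathcal B)\to1$. Hence $R$ and $|m-N\bar k|$ both have mean $o(N/\log N)$ given $\mathcal G$. On $\mathcal G$ we always have $0\le\Phi-\log Z\le2m\log N$, so the exceptional event contributes $o(N)$ to the mean of $\Phi-\log Z$.

To average $\Phi$ we use $|\log a!-\log a'!|\le2|a-a'|\log N$ for $a,a'\le N^2$ in the first term. In the second term we apply (2.5) to the small nodes, and note that the others contribute at most $R\log N$. This yields
$$N^{-1}\mathbb E[\log Z\mid\mathcal G]=\bar k\log(N\bar k)-\bar k-\langle\log(k^{\rm in}!\,k^{\rm out}!)\rangle+o(1).\tag{2.7}$$

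The remaining part of $NS_N$ is the entropy $\mathcal H_N$ of the degree sequence. If $p_N$ is the distribution of $\vec k_1$ given $\mathcal G$, then
$$\log\mathbb P(\mathcal G)-N\sum_{\vec k}p_N(\vec k)\log p(\vec k)=\mathcal H_N\le N\mathcal H(p_N).$$
By (2.5), $p_N\to p$ pointwise. Fatou's lemma and (2.1) give $\liminf\mathcal H_N/N\ge\mathcal H(p)$. The $p_N$ have bounded means, and
$$-t\log t\le3t\log(2+|\vec k|)+(2+|\vec k|)^{-3},$$
so the tails of their entropy sums are uniformly small. Thus $\mathcal H(p_N)\to\mathcal H(p)$ and $\mathcal H_N/N\to\mathcal H(p)$. Together with (2.7), this proves $S_N=F_N+o(1)$.

### 2.3. Final conditions for validity

**Theorem 1.** *Assume (1.1). Then $S_N=F_N+o(1)$ under any one of the following conditions:*

*(a) $\mathbb P(|X|>x)=O(x^{-2}\log x)$;*

*(b) $X$ is in the domain of attraction of a stable law with index in $(1,2]$;*

*(c) one of $k^{\rm in},k^{\rm out}$ has a finite exponential moment.*

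*Under (1.1) alone, the formula holds along some infinite sequence of sizes.*

*Proof.* We verify (2.4), which is immediate if $X\equiv0$. Otherwise write $P_N(y)=\mathbb P(\Sigma_N=y)$. Conditioning on $\vec k_1$ gives
$$\mathbb E[R\mid\mathcal B]\le CN^{1-\delta}\,\frac{\sup_yP_{N-1}(y)}{P_N(0)}.$$
In case (a) the numerator is $O(N^{-1/2})$ by the Kolmogorov–Rogozin inequality [14], and Appendix B.3 gives $P_N(0)\ge N^{-1/2-o(1)}$. In case (b) the ratio is bounded, by Gnedenko's local limit theorem [15], because the limiting density is bounded and is positive at zero.

In case (c), suppose that $k^{\rm in}$ has the exponential moment. For small $t>0$, Jensen's inequality and (2.1) give
$$t\,\mathbb E[m-N\bar k\mid\mathcal B]\le N\log\langle e^{t(k^{\rm in}-\bar k)}\rangle-\log\mathbb P(\mathcal B)\le CNt^2+C_0K.$$
Take $t=N^{-4\eta}$. Since $R$ equals $2m$ minus the total degree of the small nodes, we obtain $\mathbb E[R\mid\mathcal B]=O(N^{1-\delta})$.

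For the last claim, splitting the walk at its first visit to $y$ shows that $\sum_{n=0}^{N-1}P_n(y)\le\sum_{n=0}^{N-1}P_n(0)$. Consequently
$$\sum_{n=1}^NP_n(0)\,\mathbb E\big[|\vec k_1|^\alpha\,\big|\,\Sigma_n=0\big]\le\langle|\vec k|^\alpha\rangle\Big(1+\sum_{n=1}^NP_n(0)\Big).$$
An integer walk with mean zero is recurrent [16], so $\sum_nP_n(0)=\infty$. The conditional moment is therefore at most $2\langle|\vec k|^\alpha\rangle$ for infinitely many sizes. For these sizes $\mathbb E[R\mid\mathcal B]=O(N^{1-\delta})$. ∎

## 3. Degree distributions for which the ensemble collapses

### 3.1. Definition of the problem

We say that $p$ *collapses* if there are a constant $a$ and a set of sizes of upper density one along which the following holds. The entropy is $S_N=o(\log N)$, and with probability tending to one the graph has $(2\bar k+o(1))N$ arcs, all but $o(N)$ of which touch a set of at most $(\log N)^a$ nodes.

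Our plan is to place part of the mean of $X$ on rare degree pairs, whose imbalance is so large that a single one would overshoot. A sample without them has a shortfall of in-degree. We then provide a much rarer kind of hub as the cheapest way of repairing the shortfall.

Fix $\kappa>0$ and $\alpha\in(1,2)$. Let $n$ be a large scale and $\lambda=\log n$. Let $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/\lambda$, and let $\Delta$ be an integer in $[\sqrt{n\lambda},2\sqrt{n\lambda}]$. With $b=3+1/(\alpha-1)$ we define
$$L=\lceil\varepsilon^{-b}\rceil,\qquad d=\Big\lfloor\frac{n(\kappa-2\varepsilon)}L\Big\rfloor,\qquad D=L\Delta,\qquad u=\frac1{2n}-\frac1{2Ln^4}.\tag{3.1}$$
Thus $L$ is at most polylogarithmic, $D=n^{1/2+o(1)}$ and $d=n^{1-o(1)}$.

A sequence of degree distributions $q_n$ is a *trap* if there are constants $M,\theta>0$ such that the following hold for large $n$.

**(T1)** We have $\langle k^{\rm in}\rangle=\langle k^{\rm out}\rangle=\kappa+o(\varepsilon)$ and $\langle|\vec k|^\alpha\rangle\le M$. Also $q_n\ge\theta\nu$, where $\nu$ is uniform on three fixed pairs with $X=-1,0,1$.

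**(T2)** There are indicator functions $U,I,J$ of $\vec k$, vanishing on these three pairs, with $\langle U\rangle=u$ and $\langle I\rangle=\langle J\rangle=n^{-4}$. Here $I=1$ implies $k^{\rm in}=d+\Delta$, and $J=1$ implies $k^{\rm out}=d$. Moreover $q_n(d+\Delta,d)\ge n^{-8}$.

**(T3)** The remainder $Y=X-2DU-(d+\Delta)I+dJ$ satisfies $|Y|\le n/D$ on the support of $q_n$, and $\langle Y^2\rangle\le M$.

These conditions imply $\langle Y\rangle=-D/n$. We study the ensemble of $q_n$ at all sizes $\varepsilon n\le N\le n$, with estimates that are uniform in this window. Put $\ell=LN/n\in[\varepsilon L,L]$. Then $\sum_iY_i$ has mean $-\ell\Delta$, which is the shortfall.

### 3.2. Entropy evaluation

**The cost of a graphical sequence.** We first prove
$$\mathbb P(\mathcal G)\ge n^{-9L}.\tag{3.2}$$
Give the first $\ell_0=\lfloor\ell\rfloor$ nodes the degrees $(d+\Delta,d)$. This has probability at least $n^{-8L}$.

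To the remaining nodes we apply (B.1), with target $t=-\ell_0\Delta$ and $r=2\Delta$. Let $\mathcal A$ be the event that $U=I=J=0$ at all these nodes, and that the non-free ones (in the sense of Appendix B) satisfy $\sum|\vec k_i|^\alpha\le10MN$. The union bound and Markov's inequality give $\mathbb P(\mathcal A)\ge2/5-o(1)$.

On $\mathcal A$, the sum $\Sigma'$ in (B.1) equals the sum of $Y_i$ over the non-free nodes. The latter has mean within $\Delta+1$ of $t$, and variance at most $MN=o(\Delta^2)$. So the square bracket in (B.1) exceeds $1/4$. It follows that, with probability at least $e^{-O(\lambda/\varepsilon)}=n^{-o(L)}$, the remaining nodes balance the sequence and satisfy $\sum|\vec k_i|^\alpha=O(N)$.

The choice of $b$ gives $\ell_0^{1-\alpha}=o(\varepsilon)$, so that $\langle\min(k^{\rm in},\ell_0)\rangle=\kappa+o(\varepsilon)$. By Hoeffding's inequality, the remaining nodes satisfy
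$$\sum_i\min(k_i^{\rm in},\ell_0)\ge N(\kappa-\varepsilon),$$
and likewise for out-degrees, except with probability $\exp(-n^{1-o(1)})$.

We can now check the graphicality condition (A.1). We have $m=O(N)$. For $1\le s\le\sqrt m+1$, put $s'=\min(s,\ell_0)$. By (A.2), the left side of (A.1) is at most $s'(d+\Delta)+O(N^{(1+1/\alpha)/2})$. The right side is at least
$$\frac{s'}{\ell_0}N(\kappa-\varepsilon)\ge s'\Big(d+\frac{\varepsilon N}L\Big).$$
Since $\varepsilon N/L=n^{1-o(1)}$, the sequence is graphical. This proves (3.2).

Call an event *negligible* if its probability is $o(n^{-CL})$ for every $C$. By (3.2), such an event has probability $o(N^{-2})$ given $\mathcal G$.

**Balance forces the hubs to appear.** Let $N_U,N_I,N_J$ be the sums of the three indicators over all nodes. On $\mathcal B$,
$$\sum_iY_i+\ell\Delta=\Delta(\ell-2LN_U-N_I)+d(N_J-N_I).\tag{3.3}$$
By (T3) and Bernstein's inequality, the left side exceeds $\varepsilon\ell\Delta$ in absolute value with probability at most
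$$2\exp(-c\varepsilon^2\ell^2\Delta^2/N)\le2\exp(-c\varepsilon^3L^2\lambda).$$
This is negligible because $\varepsilon^3L\to\infty$.

A binomial variable with mean $w$ is at least $j$ with probability at most $w^j/j!$. Hence $N_U,N_I\le n^{1/8}$ outside a negligible event. Then (3.3) gives $d|N_J-N_I|\le n^{5/8+o(1)}<d$, so $N_J=N_I$. It follows that $|\ell-2LN_U-N_I|\le\varepsilon\ell$. Since $\ell\le L$, we conclude that
$$N_U=0,\qquad N_I=N_J\ge(1-\varepsilon)\ell.\tag{3.4}$$

**The hubs absorb the arcs.** Let $H=\{i:|\vec k_i|>n^{1/\alpha}\}$ and $h=L\lceil\lambda\rceil$. The event $|H|>h$ has probability at most $M^h/h!$, which is negligible. By Bernstein's inequality, the total in-degree and the total out-degree outside $H$ are each at most $N(\kappa+\varepsilon)$, except with the negligible probability $2\exp(-c\varepsilon^2Nn^{-1/\alpha})$.

All nodes counted by $N_I$ or $N_J$ lie in $H$. By (3.4), in every realisation of the degrees the number of arcs leaving $H$ is at least
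$$(1-\varepsilon)\ell d-h^2\ge N\big[\kappa-(\kappa+3)\varepsilon\big].$$
The same bound holds for arcs entering $H$. Put $c_\kappa=2\kappa+6$. Comparing with the total degrees outside $H$, we find that with probability greater than $1-N^{-2}$ a graph from the ensemble has a set $H$ such that
$$|H|\le h,\qquad\#\{\text{arcs not touching }H\}\le c_\kappa\varepsilon N,\qquad|m-2\kappa N|\le c_\kappa\varepsilon N.\tag{3.5}$$

**Counting.** There are at most $2^N$ choices of $H$. The arcs touching $H$ form a set of size at most $3\kappa N$ among at most $2Nh$ positions. The number of such sets is at most $h^{3\kappa N}(1+1/h)^{2Nh}$. The other arcs can be chosen in at most $N^{2c_\kappa\varepsilon N}$ ways. Graphs that violate (3.5) add $O(1)$ to the total entropy, since there are fewer than $2^{N^2}$ graphs. Any ensemble in which (3.5) has probability above $1-N^{-2}$ therefore satisfies
$$S_N\le3\kappa\log h+2c_\kappa\varepsilon\log N+3.\tag{3.6}$$
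Here $\log h=O(\log\log N)$.

### 3.3. Construction of the traps

We use the norm $\|q\|=\sum_{\vec k}(1+|\vec k|)^\alpha|q(\vec k)|$. For each of two classes of distributions, and each member $q$ with mean degree $\kappa$, we build a trap within the class such that $\|q_n-q\|\to0$.

**Independent degrees.** Let $\omega(x)\ge1$ tend to infinity, and put $\omega_n=\inf_{x\ge n^{1/4}}\omega(x)$. Take $\alpha=3/2$, so that $b=5$, and take $\varepsilon=\max(1/\lambda,\omega_n^{-1/11})$.

The class consists of products of two finitely supported distributions with equal means, each giving positive mass to $0$ and to $1$. We modify the factors as follows.

- In the in-degree factor, move mass $u$ from $0$ to $2D$, and mass $n^{-4}$ from $0$ to $d+\Delta$.
- In the out-degree factor, move mass $D/n$ from $0$ to $1$, and mass $n^{-4}$ from $0$ to $d$.

Both means increase by $D/n+dn^{-4}=o(\varepsilon)$. Also $\|q_n-q\|\to0$, since $D^{3/2}/n\to0$. Let $U,I,J$ indicate $k^{\rm in}=2D$, $k^{\rm in}=d+\Delta$ and $k^{\rm out}=d$. Then $|Y|$ is bounded by the largest degree in the support of $q$, and (T1)–(T3) hold.

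For $x\ge2$, the sum $\mathbb P(k^{\rm in}>x)+\mathbb P(k^{\rm out}>x)$ increases by at most
$$u\,1_{x<2D}+2n^{-4}1_{x<n}=o(1)\,\omega(x)x^{-2}\log x,\tag{3.7}$$
uniformly in $x$. This is clear for the second term, and for the first when $x\le n^{1/4}$. For $n^{1/4}<x<2D$, the ratio of the first term to $\omega(x)x^{-2}\log x$ is at most $32L^2/\omega_n\to0$.

**Prescribed marginals.** Let $\mu$ have a finite moment of order $\alpha$, with $\mu(k)\ge ck^{-\gamma}$ for all large $k$ and some $\gamma\in(2,3)$. The class consists of joint distributions with both marginals $\mu$ that agree with the diagonal one, $k^{\rm in}=k^{\rm out}$, outside a finite set, and give positive probability to each of $X=-1,0,1$.

A *ladder* with base $z$, step $y$, length $r$ and weight $w$ is the following operation. Remove mass $w$ from each diagonal pair $(z+jy,z+jy)$, $0\le j\le r$. Add mass $w$ to the *top pair* $(z+ry,z)$ and to each pair $(z+(j-1)y,z+jy)$, $1\le j\le r$. Both marginals are unchanged. A single ladder with $y=r=1$ shows that the class is nonempty.

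Take $\varepsilon=1/\lambda$ and $y=\lceil n^{(\gamma-1)/4}\rceil$, and choose $\Delta$ to be a multiple of $y$. We apply:

- $y$ ladders with bases $2D,\dots,2D+y-1$, step $y$, length $2D/y$ and weight $u/y$;
- one ladder with base $d$, step $1$, length $\Delta$ and weight $n^{-4}$.

The ladders use disjoint diagonal pairs. The first group uses degrees in $[2D,5D]$, where $\mu\ge n^{-\gamma/2-o(1)}$. Its weight is at most $n^{-(\gamma+3)/4}$, which is smaller precisely because $\gamma<3$. The last ladder uses degrees below $n$, where $\mu\ge cn^{-\gamma}$. So enough mass is available.

Let $U$ indicate the top pairs of the first group, and let $I=J$ indicate $(d+\Delta,d)$. Then $Y$ vanishes on all these top pairs. Since $Dy=o(n)$, we have $|Y|\le y\le n/D$ for large $n$, and $\langle Y^2\rangle\le O(1)+2Dyu=O(1)$. Thus (T1)–(T3) hold. Finally, $q_n$ and $q$ have the same marginals and differ only where both degrees are at least $2D$, so $\|q_n-q\|\to0$.

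### 3.4. Final form of the counterexamples

We now combine infinitely many scales. Start from $p^{(0)}$ in one of the two classes, taking the uniform distribution on $\{0,1\}^2$ in the first case, and put $\rho_0=1$. Let $p^{(j)}$ be a member, at a large scale $n_j>n_{j-1}$, of the trap built on $p^{(j-1)}$.

At a fixed size, the probabilities (2.2) depend continuously on $p$ wherever $\mathbb P(\mathcal G)>0$. So there is $\rho_j>0$ such that every distribution within distance $\rho_j$ of $p^{(j)}$ gives (3.5) probability above $1-N^{-2}$, throughout the finite window $\varepsilon_{n_j}n_j\le N\le n_j$. We choose each $n_j$ so large that
$$\|p^{(j)}-p^{(j-1)}\|<2^{-j}\min_{i<j}\rho_i.$$
In the first class we also require the factor $o(1)$ in (3.7) to be below $2^{-j}$.

The limit $p$ satisfies (1.1) and lies within $\rho_j$ of every $p^{(j)}$. It inherits the product form or the marginals, and the successive values of $\kappa$ converge to its mean $\bar k$. Hence (3.5) and (3.6) apply to $p$ in all the windows. Their union has upper density one, because $\varepsilon_{n_j}\to0$. We have proved the following.

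**Theorem 2.** *(a) For every function $\omega\ge1$ with $\omega(x)\to\infty$, there is a collapsing $p$ that satisfies (1.1), has independent in- and out-degrees, and obeys*
$$\mathbb P(|X|>x)\le\mathbb P(k^{\rm in}>x)+\mathbb P(k^{\rm out}>x)\le\omega(x)\,x^{-2}\log x\qquad(x\ge2).$$

*(b) Let $\mu$ have a finite moment of some order above one, with $\mu(k)\ge ck^{-\gamma}$ for all large $k$ and some $\gamma\in(2,3)$. There is a collapsing $p$ whose two marginals are exactly $\mu$. It satisfies $S_N=O(\log\log N)$ on a set of sizes of upper density one.*

## 4. The largest possible excess of entropy

### 4.1. Derivation of the upper bound

Assume (1.1). Put $T=(N/K)^{1/\alpha}$ and $H=\{i:|\vec k_i|>T\}$, so that $\mathbb E|H|=O(K)$. For $h=\lceil CK\rceil$ with $C$ large, the binomial bound gives $\mathbb P(|H|>h)\le e^{-(C_0+1)K}$.

Fix $\xi>0$. By Bernstein's inequality, the total degree outside $H$ exceeds $2(\bar k+\xi)N$ with probability at most $e^{-cN/T}$, and $N/T\gg K$. By (2.1), these two events together have probability at most $2e^{-K}$ given $\mathcal G$.

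We count the remaining graphs by giving a weight $z=N^{-1/2}$ to each arc end outside $H$. Their number is at most
$$2^N\,2^{h^2}\,z^{-2(\bar k+\xi)N}(1+z^2)^{N^2}(1+z)^{2Nh}.$$
Since $2\sqrt N h\le N+h^2$, it follows that
$$NS_N\le(\bar k+\xi)N\log N+O(N+K^2).\tag{4.1}$$

### 4.2. Ensembles with a dense core

Let $1<\alpha<4/3$. We work at the single size $N=n$, with $\lambda=\log n$ and the new parameters
$$L=\lfloor K\lambda^{-4}\rfloor,\qquad d=\lfloor L\lambda^{-2}\rfloor,\qquad\Delta=\lfloor n^{1/\alpha}/(\lambda L)\rfloor.$$
We define $D$ and $u$ from these as in (3.1). Then
$$1\ll\Delta\ll d,\qquad D^2/n\sim L\lambda^2,\qquad Ld\sim K^2\lambda^{-10}\gg n.$$

Let $q$ be finitely supported, with equal means and positive mass at $(0,0)$, $(0,1)$ and $(1,0)$. From $(0,0)$ move mass $u$ to $(2D,0)$, mass $n^{-4}$ to $(d+\Delta,d)$, and mass $D/n$ to $(0,1)$. The result $q_n$ is in the same class, and $\|q_n-q\|\to0$ because $D^\alpha/n\to0$.

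Let $U$ indicate $(2D,0)$, and let $I=J$ indicate the hub pair $(d+\Delta,d)$. The remainder $Y$ defined in (T3) is bounded and has mean $-D/n$.

Make the first $L$ nodes hubs, which has probability $n^{-4L}$. To the others apply (B.1), with $t=-D$, with $r=LD/n+\sqrt{n\lambda}=o(D)$, and with $\mathcal A$ the event that $U=I=0$ at all of them. Chebyshev's inequality makes the square bracket at least $1/4$. The resulting sequence has all degrees at most $2d$, and $m\ge Ld>12d^2$, so it is graphical by (A.3). Hence
$$\mathbb P(\mathcal G)\ge\exp(-o(L\lambda^2)).$$

On $\mathcal B$ we have $\sum_iY_i+D=\Delta(L-2LN_U-N_I)$. By Hoeffding's inequality the left side is below $D/2$ in absolute value, except with probability $2e^{-cL\lambda^2}$. Given $\mathcal G$, we therefore have $N_U=0$ and $N_I>L/2$ with probability tending to one.

The other nodes then have total degree $O(n)$. So every realisation contains $m'\ge Ld/3$ arcs between hubs. This subgraph may be replaced by any other with the same degrees, and (A.3) gives
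$$\log Z\ge m'\log\frac{m'}{4ed^2}-12d^2\log(m'+1)\gg Ld.$$
Since $nS_n\ge\mathbb E[\log Z\mid\mathcal G]$, we obtain $S_n>n^{4/\alpha-3}\lambda^{-10}$ for large $n$. This strict inequality survives small changes of the distribution, so the scales can be combined as in section 3.4. Together with (4.1), this proves the following.

**Theorem 3.** *Under (1.1),*
$$S_N\le(\bar k+o(1))\log N+O(N^{4/\alpha-3}).$$
*For every $\alpha\in(1,4/3)$ there is a $p$ satisfying (1.1) with this $\alpha$ such that $S_N>N^{4/\alpha-3}(\log N)^{-10}$ for infinitely many $N$.*

## 5. Special cases, comparisons, and consequences

### 5.1. Power law marginals

Let both marginals be $k^{-\gamma}/\zeta(\gamma)$, $k\ge1$, with $\gamma>2$. If $\gamma\ge3$, every joint distribution has $\mathbb P(|X|>x)=O(x^{-2})$, and Theorem 1(a) applies. If $\gamma<3$, Theorem 2(b) applies. So *the formula holds for all joint distributions with these marginals if and only if $\gamma\ge3$.*

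For $2<\gamma<3$ the independent and the diagonal joint distributions still obey the formula, by Theorem 1(b) and 1(a). In this range the marginals therefore do not determine even the leading order of the entropy.

### 5.2. Comparison of the regimes

Table 1 collects the results. By the last part of Theorem 1, no distribution satisfying (1.1) can stay away from the formula at all large sizes. In particular, a collapsing distribution has $\liminf S_N/\log N=0$ and $\limsup S_N/\log N\ge\bar k$, so this ratio has no limit.

| Class of distributions satisfying (1.1) | Low values of $S_N$ | High values of $S_N$ |
|---|---|---|
| $\mathbb P(\lvert X\rvert>x)=O(x^{-2}\log x)$ | always $F_N+o(1)$ | always $F_N+o(1)$ |
| moment of order $4/3\le\alpha<2$ | $O(\log\log N)$ occurs | at most $(\bar k+o(1))\log N$ |
| moment of order $1<\alpha<4/3$ | $O(\log\log N)$ occurs | at most $O(N^{4/\alpha-3})$, attained up to logarithms |

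*Table 1. Behaviour of the entropy per node. The anomalous values occur for suitable distributions along suitable sets of sizes.*

### 5.3. Ensembles with degree correlations

Section 3 of [1] reweights graphs with the same degrees by a kernel $Q$, and predicts the entropy and the joint distribution $W(\vec k,\vec k')$ of the degrees at the ends of an arc. For $Q\equiv1$ the ensemble is (2.2), and the predicted $W$ is a product of two size-biased distributions. During a collapse, however, (3.5) shows that the measured $W(\vec k,\vec k')$ tends to zero in probability for every fixed $\vec k,\vec k'$.

No kernel that gives every graph positive weight can restore the lost entropy. Such a kernel leaves the law of the degree sequence unchanged, and for given degrees the uniform choice of graph has the largest entropy. The entropy bounds of Theorem 2 therefore hold for all such kernels.

## 6. Discussion

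Under (1.1), the entropy formula for directed graphs holds up to the tail bound $O(x^{-2}\log x)$ on the degree imbalance, and this bound cannot be relaxed by any divergent factor. Beyond it, the step that fails in [1] is the replacement of the sample mean degree by the mean of $p$. Rare degree pairs that contribute almost nothing to (2.3) can control the conditioned ensemble.

Our counterexamples are deliberately irregular in the imbalance $X$, and Theorem 1(b) shows that some irregularity is necessary. By Theorem 1(c), heavy out-degree tails are harmless when the in-degrees have an exponential moment. The examples concern ensembles with a prescribed degree distribution, and do not affect formulae for a prescribed degree sequence.

Two questions remain open here. One is the range of validity of the formula with degree correlations, for which we have given only counterexamples. The other is whether the sizes at which the formula fails can have density one, and not merely upper density one.

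## Appendix A. Existence and number of realisations

### A.1. A sufficient condition for graphicality

We write $k^{\rm out}(A)$ and $k^{\rm in}(A)$ for the total degrees of a node set $A$. The classical criterion (see [11, Theorem 2.8]) says that a balanced sequence is graphical if and only if $k^{\rm out}(A)\le\sum_j\min(k_j^{\rm in},|A\setminus\{j\}|)$ for all $A$. Equivalently,
$$k^{\rm out}(A)+k^{\rm in}(B)\le m+|A||B|-|A\cap B|\qquad\text{for all }A,B.$$
Put $s=\min(|A|,|B|)$. This inequality is automatic if $s=0$ or $s>\sqrt m+1$. It therefore suffices that
$$s+\max_{|A|=s}k^{\rm out}(A)\le\sum_j\min(k_j^{\rm in},s)\qquad(1\le s\le\sqrt m+1),\tag{A.1}$$
together with the same condition with in and out exchanged. Indeed, the right side of (A.1) is at most $s|B|+m-k^{\rm in}(B)$.

If $A$ is taken from a set of nodes with $\sum|\vec k_i|^\alpha=O(N)$, and $|A|=O(\sqrt N)$, then Hölder's inequality gives
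$$\sum_{i\in A}|\vec k_i|=O\big(N^{(1+1/\alpha)/2}\big).\tag{A.2}$$

### A.2. Bounds on $Z$

We use the standard pairing and switching method. There are $m!$ pairings of out-stubs with in-stubs, and each graph arises from $\prod_ik_i^{\rm in}!\,k_i^{\rm out}!$ of them. Hence $\log Z\le\Phi$, with $\Phi$ as in (2.6).

Conversely, if a balanced sequence has all in- and out-degrees at most an integer $g$, and $m>3g^2$, then
$$\log Z\ge\Phi-3g^2\log(m+1).\tag{A.3}$$
To see this, pair the first $m-g^2$ out-stubs in order. At each step at most $g^2$ in-stubs would create a loop or a repeated arc. This gives at least $(m-g^2)!$ simple partial pairings.

Each can be completed. Take an unpaired out-stub at $i$ and an unpaired in-stub at $j$. More than $2g^2$ arcs are present. So there is an arc $i'\to j'$ such that $j'$ is neither $i$ nor an out-neighbour of $i$, and $i'$ is neither $j$ nor an in-neighbour of $j$. Replace it by $i\to j'$ and $i'\to j$, and repeat.

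The completion alters at most $g^2$ of the original pairs. Each full pairing therefore comes from at most $(m+1)^{2g^2}$ partial ones. Since $(m-g^2)!\ge m!/m^{g^2}$, this proves (A.3).

Now consider a balanced sequence in the setting of section 2.2. Suppose that $m\le CN$, that at least $cN$ small nodes have positive in-degree and at least $cN$ have positive out-degree, and that $R\le cN/2$. Pair the out-stubs of the non-small nodes with in-stubs at distinct small nodes, and treat their in-stubs similarly. There are at least $(cN/2)^R$ ways to do so. The remaining $m-R\ge cN/2$ arcs join small nodes, and the pairing count behind (A.3) applies to them. Using $(m-R)!\ge m!/(CN)^R$, we obtain for large $N$
$$\log Z\ge\Phi-R\log(2C/c)-3N^{2\eta}\log(m+1).\tag{A.4}$$

## Appendix B. The probability of a balanced sequence

### B.1. From approximate to exact balance

Let $\nu$ be a fixed, finitely supported degree distribution under which $X$ has mean zero and variance $\sigma^2>0$. Let $a_0+a_1\mathbb Z$ be the smallest arithmetic progression containing its values of $X$. Suppose that $q\ge\theta\nu$, and that the values of $X$ under $q$ lie in the same progression.

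We sample from $q$ by declaring each node *free* with probability $\theta$. Free nodes are drawn from $\nu$, and the others from the normalised remainder $q-\theta\nu$. Put $X_i'=0$ at free nodes and $X_i'=X_i$ elsewhere, and let $\Sigma'=\sum_iX_i'$. Then $\mathbb EX_i'=\langle X\rangle$ and $|X_i'|\le|X_i|$.

By the local limit theorem and Richter's extension of it [15, 17], a sum of $f$ independent values of $X$ under $\nu$ equals $y$ with probability
$$\frac{a_1(1+o(1))}{\sigma\sqrt{2\pi f}}\exp\Big(-\frac{y^2}{2\sigma^2f}+O\big(|y|^3/f^2\big)\Big),$$
uniformly for $y\in fa_0+a_1\mathbb Z$ with $y=o(f)$.

There are at least $\theta N/2$ free nodes, except with probability $e^{-\theta N/8}$. Let $\mathcal A$ be any event determined by the set of free nodes and the degrees of the others. Conditioning on these data gives, for $t\in Na_0+a_1\mathbb Z$, $r=o(N)$ and large $N$,
$$\mathbb P(\mathcal A,\ \Sigma_N=t)\ge\frac c{\sqrt N}\,e^{-2r^2/(\theta\sigma^2N)}\Big[\mathbb P(\mathcal A,\ |\Sigma'-t|\le r)-e^{-\theta N/8}\Big].\tag{B.1}$$
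The constant depends only on $\nu$, so $q$ may vary with $N$.

For a fixed $p$ with $X\not\equiv0$, a suitable $\nu$ always exists. Restrict $p$ to a large finite set, reduce the weights on $\{X>0\}$ or on $\{X<0\}$ by a common factor so that the mean vanishes, and call the result $\theta\nu$. As the set grows, the factor tends to one and $\theta\sigma^2\to\langle X^2\rangle\le\infty$. The target $t=0$ is allowed whenever $\mathbb P(\mathcal B)>0$.

### B.2. Proof of (2.1)

The von Bahr–Esseen inequality [18] gives $\mathbb E|\Sigma'|^\alpha\le2N\langle|X|^\alpha\rangle$. Apply (B.1) with $t=0$ and $r=CN^{1/\alpha}$, and let $\mathcal A$ be the event that the non-free nodes have $\sum|\vec k_i|^\alpha\le CN$. For large $C$, Markov's inequality makes the square bracket at least $1/2$.

So with probability $e^{-O(K)}$ the sequence is balanced and satisfies $\sum_i|\vec k_i|^\alpha=O(N)$. If $X\equiv0$, this follows from Markov's inequality alone.

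Except with probability $e^{-cN}$, at least $cN$ nodes have positive in-degree and at least $cN$ have positive out-degree. The right side of (A.1) is then at least $cN$, while its left side is $o(N)$ by (A.2). Since $K=o(N)$, this proves (2.1).

### B.3. The bound at the tail threshold

Suppose that $X\not\equiv0$ and $\mathbb P(|X|>x)\le C_1x^{-2}\log x$ for $x\ge2$. If $\langle X^2\rangle<\infty$, then (B.1) with $r=C\sqrt N$ gives $\mathbb P(\mathcal B)\ge cN^{-1/2}$. We may therefore assume $\langle X^2\rangle=\infty$.

Put $T=\sqrt{N\log N}$. The event that all $|X_i'|\le T$ has probability at least $e^{-2C_1}$ for large $N$. Given this event the $X_i'$ remain independent. Integrating the tail bound shows that their sum has mean at most $6C_1T$ in absolute value, and variance $v^2=O(N\log^2N)$.

If $v<20T$, Chebyshev's inequality places the sum within $40T$ of its mean with probability at least $3/4$. If $v\ge20T$, the Berry–Esseen inequality [14] bounds the error in the normal approximation to its distribution function by $2T/v$. The sum then lies within $20T$ of its mean with probability at least
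$$\Big(\frac{40}{\sqrt{2\pi e}}-4\Big)\frac Tv\ge\frac c{\sqrt{\log N}}.$$
In either case, (B.1) with $r=(6C_1+40)T$ gives
$$\mathbb P(\mathcal B)\ge\frac c{\sqrt{N\log N}}\;N^{-2(6C_1+40)^2/(\theta\sigma^2)}.$$
The constant $C_1$ does not depend on $\nu$, and $\theta\sigma^2$ can be made arbitrarily large. Hence $\mathbb P(\mathcal B)\ge N^{-1/2-o(1)}$.
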